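# Differentiating Truncated Conjugate Gradient Solves in Optimal Control: The Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When a state equation is solved by $N$ steps of an iterative method, one may differentiate the truncated solve exactly, as automatic differentiation does. We study the convergence of these derivatives for the conjugate gradient method, in exact arithmetic and without restarts, with bounds independent of the mesh.

Suppose that the operator is self-adjoint with spectrum in $[1,\kappa]$, and that the operator and right-hand side are $C^s$ functions of a scalar control, $s>1$. We find an explicit number $s_*(\kappa)$, asymptotic to $0.6627\ldots\sqrt\kappa$, such that at almost every control a solver error $\rho$ entails a derivative error of at most $\rho^{1-s_*/s-o(1)}$. For every $\kappa>2$ and $s>1$, a two-point boundary value problem attains this exponent almost everywhere, along a subsequence of $N$. Thus the derivatives converge almost everywhere if $s>s_*$, and can diverge almost everywhere if $1<s<s_*$.

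For $\kappa>2$, even affine data can produce spurious local minimizers that converge to a non-stationary control. We also give a randomized master algorithm for $s>s_*$, and show that for $C^\infty$ data the derivatives of unrestarted GMRES inherit its geometric rate almost everywhere.

## 1 Introduction

In [9], Pironneau and Polak studied optimal control problems whose numerical solution involves two precision parameters, a mesh size $h$ and a number $N$ of solver iterations. To fix ideas, consider

$$(\mathbf P)\qquad \min_{v\in V} f(v):=J(u(v),v),\qquad A(v)u(v)=b(v).$$

Discretization gives a problem $(\mathbf P_h)$ with state $u_h$ and cost $f_h$. Replacing $u_h$ by the $N$-th iterate $u_{h,N}$ of a solver gives the doubly discretized problem

$$(\mathbf P_{h,N})\qquad \min_{v\in V_h} f_{h,N}(v):=J_h(u_{h,N}(v),v).$$

There are now two gradients to choose from. One is an approximate gradient of $f_h$, obtained by applying the solver to the adjoint equation. The other is the exact gradient of $f_{h,N}$, which is the traditional recommendation and is what automatic differentiation returns. In [9] the exact gradient is derived for the Schwarz method and then set aside because of its storage cost. We ask whether it converges at all, and whether the problems $(\mathbf P_{h,N})$ are consistent approximations in the sense of [10]. Consistency requires, in particular, that limits of their stationary points be stationary for $(\mathbf P)$.

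For contractive fixed point iterations, convergence of derivatives goes back to Gilbert [4] and Griewank et al. [6]. See [2] for nonsmooth iterations and [13] for gradient and Chebyshev iterations with prescribed coefficients. This theory does not cover Krylov methods, whose coefficients are nonlinear functions of the data.

The closest results concern conjugate gradients (CG). Gratton et al. [5] computed and bounded the Jacobian of an iterate with respect to the right-hand side. Christianson [3] showed how to obtain exact derivatives from a cycle of at most as many steps as there are unknowns. Neither gives mesh-independent convergence for a truncated solve. Hovland and Hückelheim [7] report experiments and note the lack of a theory for nonsymmetric solvers.

We will show that for CG the answer is governed by the number

$$s_*(\kappa):=\sup_{y>0}\ \frac{y}{\operatorname{arsinh}\big(\cosh y/\sqrt{\kappa-1}\big)},\tag{1}$$

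where $[1,\kappa]$ contains the spectrum. It equals $1$ for $\kappa\le2$, while $s_*(10)\approx2.1$ and $s_*(100)\approx6.6$. As $\kappa\to\infty$, the ratio $s_*/\sqrt\kappa$ tends to the Laplace limit constant $c_L=\max_y y/\cosh y=0.6627\ldots$

For $C^s$ data, differentiation asymptotically loses at most the fraction $s_*/s$ of the correct digits, at almost every control (Theorem 1). For $\kappa>2$ this fraction cannot be reduced (Theorem 5), and the exceptional controls cannot be removed (Theorem 4). In particular, no fixed finite smoothness suffices for all condition numbers.

Throughout, arithmetic is exact, and the solver starts from zero and is not restarted. A preconditioner that does not depend on the control is absorbed into $A$, $b$ and the inner product. Since CG terminates on any fixed mesh, the threshold concerns infinite dimensional state spaces, or estimates that are uniform in $h$.

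## 2 Convergence of the Exact Gradient

In this section the control is a scalar $v\in[0,1]$, and a prime denotes $d/dv$. The state space $H$ is a real Hilbert space of finite or infinite dimension, so we omit the index $h$.

For $s>1$, let $m$ be the largest integer smaller than $s$. The $C^s$ norm of a function is the largest of the supremum norms of its derivatives of orders $0,\dots,m$ and of the Hölder constant, with exponent $s-m$, of its $m$-th derivative. Operators are measured in the operator norm.

**Assumption 1.** There are $\kappa>1$, $s>1$ and $L\ge1$ such that:

(i) each $A(v)$ is self-adjoint, with spectrum in $[1,\kappa]$;

(ii) $A(\cdot)$ and $b(\cdot)$ have $C^s$ norm at most $L$. ◇

Let $u=A^{-1}b$, let $u_N$ be the $N$-th CG iterate, and set

$$d=A^{-1/2}b,\qquad R_N=A^{1/2}(u-u_N),\qquad \rho_N=\|R_N\|,\qquad \delta_N=\|u'-u_N'\|.$$

Let $\mathcal P_N$ be the space of real polynomials of degree at most $N$, and $\mathcal P_N^0$ the subspace of those vanishing at $0$. We recall from [11] that $R_N$ is the shortest of the vectors $r(A)d$ with $r\in\mathcal P_N$ and $r(0)=1$, and that

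$$\rho_N\le 2q^N\|d\|,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{2}$$

If $\rho_N(v)=0$, the solver stops at the first $n$ with $\rho_n(v)=0$, and $u_N'(v)$ is understood to mean $u_n'(v)$. The function $u-u_n$ is $C^1$ near $v$, and its zeros with nonzero derivative are isolated. Hence $\delta_N=0$ at all but countably many of the points where $\rho_N=0$.

### 2.1 Least Squares Problems with a Parameter

We begin with a vector form of a classical estimate for logarithmic derivatives; compare [8, Lemma 9].

**Lemma 1.** *Let $P$ be a polynomial of degree at most $D$ with values in a real Hilbert space. For every $\Lambda>0$,*

$$\operatorname{meas}\{v:\|P'(v)\|>\Lambda\|P(v)\|\}\le 4D^2/\Lambda.$$

*Proof.* For a nonzero scalar polynomial $p$, the inequality $|p'|>\Lambda|p|$ forces $v$ to lie within $D/\Lambda$ of a complex root. It therefore holds on a set of measure at most $2D^2/\Lambda$.

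Let $\xi$ be a standard Gaussian vector in the span of the coefficients of $P$. If $\|P'(v)\|>\Lambda\|P(v)\|$, the two vectors $P'(v)\pm\Lambda P(v)$ form an acute angle. Their inner products with $\xi$ then have the same sign with probability at least $1/2$, and in that event $|\langle\xi,P'(v)\rangle|>\Lambda|\langle\xi,P(v)\rangle|$. Apply the scalar bound to $\langle\xi,P\rangle$ and use Fubini's theorem. ◇

The sensitivity of a least squares residual can be as large as the condition number of the problem. The next lemma shows that, for most values of a $C^s$ parameter, essentially only the $s$-th root of the condition number appears. The reduction to Taylor polynomials on short intervals is a device familiar from Yomdin's work [15].

**Lemma 2.** *Give $\mathcal P_N$, $N\ge1$, any Euclidean norm $|\cdot|$. Let $F(v):\mathcal P_N\to H$ be linear, with $C^s$ norm at most $M$, and put $\sigma(v)=\min_{|p|=1}\|F(v)p\|$. Where $\sigma>0$, let $R(v)$ be the shortest of the vectors $F(v)r$ with $r(0)=1$. For every $\gamma>1/s$ there is a $C=C(s,\gamma)$ such that, for all $\Lambda>0$,*

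$$\operatorname{meas}\big\{v:\ \sigma>0,\ \|R'\|>\Lambda\,(M/\sigma)^\gamma\|R\|\big\}\le CN^2/\Lambda.\tag{3}$$

*Proof.* By scaling we may take $M=1$, so that $\sigma\le1$. For an injective family $F$ define

$$S_F(v)=\sup_{p\ne0}\frac{\operatorname{dist}(F'p,\ F\mathcal P_N^0)}{\|Fp\|}.$$

*(a) Reduction to $S_F$.* Write $R=Fr$. The coefficients of $r$ are $C^1$ in $v$, and $dr/dv\in\mathcal P_N^0$. Hence the component of $R'$ orthogonal to $F\mathcal P_N^0$ has norm at most $S_F\|R\|$.

For $p\in\mathcal P_N^0$, differentiating $\langle R,Fp\rangle=0$ and using $R\perp F\mathcal P_N^0$ gives

$$|\langle R',Fp\rangle|=|\langle R,F'p\rangle|\le S_F\|R\|\,\|Fp\|.$$

This bounds the other component, and so

$$\|R'\|\le2S_F\|R\|.\tag{4}$$

*(b) Polynomial families.* Let $G(v)$ be a polynomial family of degree at most $m$, injective for every $v$. Choose a basis $p_0,\dots,p_N$ of $\mathcal P_N$ such that $p_1,\dots,p_N$ span $\mathcal P_N^0$. Form the exterior products

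$$W=Gp_1\wedge\dots\wedge Gp_N,\qquad W_+=Gp_0\wedge W.$$

For a vector $z$ we have $\|z\wedge W\|=\operatorname{dist}(z,G\mathcal P_N^0)\|W\|$, and $\|z\wedge Z\|\le\|z\|\|Z\|$ for every multivector $Z$.

If $c_0$ is the coefficient of $p_0$ in $p$, then $Gp\wedge W=c_0W_+$. Consequently,

$$|c_0|\,\|W_+\|\le\|Gp\|\,\|W\|,\qquad G'p\wedge W=c_0W_+'-Gp\wedge W'.$$

It follows that $S_G\le\|W_+'\|/\|W_+\|+\|W'\|/\|W\|$. Both $W$ and $W_+$ have degree at most $m(N+1)$, so Lemma 1 yields

$$\operatorname{meas}\{S_G>\Lambda\}\le CN^2/\Lambda.\tag{5}$$

*(c) Localization.* Cut $[0,1]$ into $n$ equal intervals and put $\eta=n^{-s}$. On each interval, the Taylor polynomial $P$ of $F$ of degree $m$ at the left endpoint satisfies $\|F-P\|\le\eta$ and $\|F'-P'\|\le n\eta$. Define the injective polynomial family

$$Gp=(Pp,\ \eta p)\in H\times\mathcal P_N.$$

Consider a point of the interval at which $\sigma\ge\eta$. There $\eta|p|\le\|Fp\|$, and hence $\|Gp\|\le3\|Fp\|$. For each $p$ there is therefore a $\tilde p\in\mathcal P_N^0$ such that both $\|P'p-P\tilde p\|$ and $\eta|\tilde p|$ are at most $3S_G\|Fp\|$. Thus

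$$\|F'p-F\tilde p\|\le\|P'p-P\tilde p\|+\eta|\tilde p|+n\eta|p|\le(6S_G+n)\|Fp\|.$$

Summing (5) over the $n$ intervals, we obtain

$$\operatorname{meas}\{\sigma\ge n^{-s},\ S_F>\Lambda\}\le CnN^2/\Lambda\tag{6}$$

for $\Lambda\ge2n$. For smaller $\Lambda$ the bound is trivial.

*(d) Summation.* For $j\ge1$, apply (6) with $n=2^j$ on the set where $2^{-js}\le\sigma\le2^{-(j-1)s}$. This gives

$$\operatorname{meas}\{\sigma>0,\ S_F>\Lambda\sigma^{-\gamma}\}\le\frac{CN^2}{\Lambda}\sum_{j\ge1}2^{\,j-(j-1)s\gamma}.$$

The series converges because $s\gamma>1$. Together with (4), this proves (3). ◇

### 2.2 An Inequality for Orthogonal Polynomials

To apply Lemma 2 to CG, we must bound $\sigma$ from below in terms of the solver error. We use logarithmic potentials, which are a standard tool in the analysis of CG [1].

For $K>1$, the function $\zeta(z)=\sqrt{(z-K)/(z-1)}$ maps the complement of $[1,K]$ in the Riemann sphere onto the right half-plane. At real points outside $[1,K]$, the Green functions with poles at $\theta$ and at infinity are

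$$G_K(z,\theta)=\log\left|\frac{\zeta(z)+\zeta(\theta)}{\zeta(z)-\zeta(\theta)}\right|,\qquad g_K(z)=\log\left|\frac{\zeta(z)+1}{\zeta(z)-1}\right|.$$

Set $G_K(z,\theta)=0$ for $\theta\in[1,K]$. For real $z\notin[1,K]$, the harmonic measure is the probability measure

$$d\omega_z(y)=\frac{\sqrt{(z-1)(z-K)}}{\pi|z-y|\sqrt{(y-1)(K-y)}}\,dy,\qquad 1<y<K.$$

For real $\theta\ne z$ it satisfies the balayage identity [12, Chapter II]

$$\int\log|y-\theta|\,d\omega_z(y)=\log|z-\theta|+G_K(z,\theta)-g_K(z).\tag{7}$$

The substitution $K-1=(\kappa-1)/\cosh^2y$ turns (1) into

$$s_*(\kappa)=\sup_{1<K<\kappa}\frac{g_K(\kappa)}{g_K(0)}.\tag{8}$$

This ratio tends to $1$ as $K\downarrow1$ and to $0$ as $K\uparrow\kappa$. By symmetry of $g_K$ about the midpoint of $[1,K]$, it exceeds $1$ exactly when $\kappa-K>1$. Hence $s_*=1$ for $\kappa\le2$. For $\kappa>2$ we have $s_*>1$, and the supremum is attained.

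The asymptotic formula in the Introduction follows from

$$c_L\sqrt{\kappa-1}\le s_*(\kappa)\le c_L\sqrt{\kappa-1}+\max\{2,\log\kappa\}.$$

For the lower bound, use $\operatorname{arsinh}t\le t$ in (1). For the upper bound, use $\operatorname{arsinh}t\ge t/(1+t)$ when $y\le\log\kappa$, and $\operatorname{arsinh}t\ge\log2t$ otherwise.

Below, $\|p\|_\infty$ denotes the maximum of $|p(\lambda)|$ on $[1,\kappa]$.

**Lemma 3.** *Let $A$ be self-adjoint with spectrum in $[1,\kappa]$, let $\|d\|\le1$ and $N\ge1$, and put $\rho=\min\{\|r(A)d\|:r\in\mathcal P_N,\ r(0)=1\}$. There are $C$ and $c$, depending only on $\kappa$, such that*

$$\rho^{\,s_*(\kappa)}\,\|p\|_\infty\le CN^c\,\|p(A)d\|\qquad\forall p\in\mathcal P_N.\tag{9}$$

*Proof.* We may assume $\rho>0$; note that $\rho\le1$. The spectral measure $\mu$ of $d$ then has mass at most $1$ and at least $N+1$ points of support. Its orthonormal polynomials $\pi_0,\dots,\pi_N$ have their zeros in $[1,\kappa]$, and $|\pi_n(0)|\le1/\rho$ by the definition of $\rho$. Expanding $p$ in this basis, we see that it suffices to prove

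$$|\pi_n(\lambda)|\le CN^c\rho^{-s_*},\qquad n\le N,\quad\lambda\in[1,\kappa].\tag{10}$$

If $\lambda\le2$, then $|\lambda-\theta|\le\theta$ for every zero $\theta$, so $|\pi_n(\lambda)|\le|\pi_n(0)|$ and (10) holds. Suppose from now on that $\lambda>2$.

*(a) Choice of an interval.* For $1<K<\lambda$ put

$$\alpha=\zeta(\lambda)=\sqrt{\frac{\lambda-K}{\lambda-1}}<1,\qquad\beta=\zeta(0)=\sqrt K>1.$$

The quantity $\alpha\operatorname{artanh}\alpha-\beta\operatorname{artanh}(1/\beta)$ tends to $\frac12\log(\lambda-1)>0$ as $K\downarrow1$, and is negative for $K$ near $\lambda$. Fix a $K$ at which it vanishes. Then

$$k:=\frac\beta\alpha=\frac{\operatorname{artanh}\alpha}{\operatorname{artanh}(1/\beta)}=\frac{g_K(\lambda)}{g_K(0)}\in(1,s_*].\tag{11}$$

*(b) A positive measure.* Let $\nu=k\omega_0-\omega_\lambda$. It has mass $k-1$, and direct calculation gives

$$d\nu(y)=\frac{\lambda\sqrt{K-y}}{\pi\alpha\,y\,(\lambda-y)\sqrt{y-1}}\,dy.$$

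Thus $\nu\ge0$. Since $\alpha\ge1/s_*$ and $\lambda-y\ge\lambda-K\ge\alpha^2$, the density is at most $C(y-1)^{-1/2}$, with $C$ depending only on $\kappa$.

We claim that $kG_K(0,\theta)\le G_K(\lambda,\theta)$ for all $\theta\ge1$. Both sides vanish for $\theta\le K$. For $\theta>K$, put $\zeta=\zeta(\theta)\in(0,1)$. If $\zeta<\alpha$, convexity gives

$$\frac\beta\alpha\operatorname{artanh}(\zeta/\beta)\le\operatorname{artanh}(\zeta/\alpha).$$

If $\zeta>\alpha$, then (11) gives

$$k\operatorname{artanh}(\zeta/\beta)\le k\operatorname{artanh}(1/\beta)=\operatorname{artanh}\alpha\le\operatorname{artanh}(\alpha/\zeta).$$

This proves the claim. From (7) and (11) we conclude that

$$\log|\lambda-\theta|+\int\log|y-\theta|\,d\nu(y)\le k\log\theta\qquad\forall\theta\ge1.\tag{12}$$

*(c) Moving off the real axis.* Let $\epsilon=N^{-4}$. We have

$$\log|y+i\epsilon-\theta|-\log|y-\theta|\le4\epsilon^{1/4}|y-\theta|^{-1/4}.$$

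By the density bound and Hölder's inequality, the $\nu$-integral of the right side is at most $C/N$. Now sum (12) over the zeros of $\pi_n$. The leading coefficient contributes equally to both sides, because $\nu$ has mass $k-1$. We obtain

$$\log|\pi_n(\lambda)|+\int\log|\pi_n(y+i\epsilon)|\,d\nu(y)\le k\log|\pi_n(0)|+C.\tag{13}$$

*(d) A lower bound for the integrand.* Let $z=y+i\epsilon$ with $y\in[1,\kappa]$. As a polynomial in $t$, the quotient $(\pi_n(z)-\pi_n(t))/(z-t)$ has degree less than $n$. Orthogonality therefore gives the classical identity (cf. [14])

$$\pi_n(z)\int\frac{\pi_n(t)}{z-t}\,d\mu(t)=\int\frac{\pi_n(t)^2}{z-t}\,d\mu(t).$$

The integral on the left has modulus at most $1/\epsilon$. The imaginary part of the right side has modulus at least $\epsilon/\kappa^2$. Hence $|\pi_n(z)|\ge\epsilon^2/\kappa^2$, and (13) gives

$$|\pi_n(\lambda)|\le C(\kappa^2N^8)^{k-1}\rho^{-k}.$$

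Since $k\le s_*$, this proves (10). ◇

### 2.3 The Convergence Theorems

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\varepsilon>0$. There are $C$ and $c$, depending only on $\kappa,s,L,\varepsilon$ and not on $H$, such that for all $N\ge1$ and $\Lambda>0$,*

$$\operatorname{meas}\big\{v:\ \rho_N>0,\ \delta_N>\Lambda\,\rho_N^{\,1-s_*/s-\varepsilon}\big\}\le CN^c/\Lambda.\tag{14}$$

*At almost every $v$, either the solver terminates with the exact derivative, or*

$$\liminf_{N\to\infty}\frac{\log\delta_N(v)}{\log\rho_N(v)}\ge1-\frac{s_*(\kappa)}{s}.\tag{15}$$

*In particular, if $s>s_*(\kappa)$, then $u_N'\to u'$ geometrically almost everywhere.*

*Proof.* Dividing $b$ by $L$, we may assume $\|d\|\le1$. Let $F(v)p=p(A(v))d(v)$, and let $|p|$ be the $L^2$ norm for the arcsine probability measure on $[1,\kappa]$. Expansion in Chebyshev polynomials gives $|p|\le\|p\|_\infty\le\sqrt{2N+1}\,|p|$.

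Cauchy's formula on a fixed contour shows that $A^{-1/2}$ and $d$ have bounded $C^s$ norms. To represent $p(A)$, use instead the contour at distance $N^{-2}$ from $[1,\kappa]$. On it, the Bernstein–Walsh inequality $|p(z)|\le e^{Ng_\kappa(z)}\|p\|_\infty$ (see [12]) gives $|p(z)|\le C\|p\|_\infty$. The resolvent $(z-A(v))^{-1}$ has norm at most $N^2$ there, and hence $C^s$ norm at most $CN^{2m+4}$. Thus $F$ has $C^s$ norm at most $M=CN^c$.

By Lemma 3, $M/\sigma\le CN^c\rho_N^{-s_*}$ wherever $\rho_N>0$. Since $u-u_N=A^{-1/2}R_N$, we also have

$$\delta_N\le\|R_N'\|+C\rho_N.\tag{16}$$

Apply Lemma 2 with $\gamma=1/s+\varepsilon/s_*$. For $\Lambda_0\ge1$, outside a set of measure $CN^2/\Lambda_0$, it gives

$$\delta_N\le CN^c\Lambda_0\,\rho_N^{1-s_*/s-\varepsilon}.$$

This proves (14) for $\Lambda\ge CN^c$, and (14) is trivial for smaller $\Lambda$.

Finally, take $\Lambda=N^{c+2}$ in (14) and apply the Borel–Cantelli lemma. By (2), $N^{c+2}\le\rho_N^{-\varepsilon}$ for large $N$. Letting $\varepsilon\to0$ along a sequence gives (15). ◇

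**Remark 1.** If $\kappa<2$, there are no exceptional controls before termination. Indeed, $|1-\lambda/\theta|\le\kappa-1$ for $\lambda,\theta\in[1,\kappa]$. Hence $\|\pi_n\|_\infty\le(\kappa-1)^n/\rho_n$ and $\rho_N\le(\kappa-1)^{N-n}\rho_n$, so that $\rho_N/\sigma\le\sqrt{N+1}\,(\kappa-1)^N$. Since $S_F\le M/\sigma$, (4) and (16) give $\delta_N\le CN^c(\kappa-1)^N$ at every $v$ with $\rho_N(v)>0$. ◇

Lemma 2 does not require symmetry, and it yields a result for GMRES as well. We do not claim that this one is sharp.

**Theorem 2.** *Replace Assumption 1(i) by the conditions that $A(v)$ is invertible, $\|A(v)\|\le1$ and $\|A(v)^{-1}\|\le\kappa$. Let $u_N$ be the GMRES iterate, and put $\rho_N=\|b-Au_N\|$ and $\delta_N=\|u'-u_N'\|$. For every $\gamma>1/s$ there are $C$ and $c$, depending only on $\kappa,s,L,\gamma$, such that*

$$\operatorname{meas}\big\{v:\ \rho_N>0,\ \delta_N>\Lambda(2\kappa+1)^{\gamma N}\rho_N^{1-\gamma}\big\}\le CN^c/\Lambda.$$

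*If $A$ and $b$ are $C^\infty$, then $\limsup\delta_N^{1/N}\le\limsup\rho_N^{1/N}$ almost everywhere.*

*Proof.* The GMRES residual is the shortest of the vectors $r(A)b$ with $r\in\mathcal P_N$ and $r(0)=1$. Let $Fp=p(A)b$, and let $|p|$ be the Euclidean norm of the coefficients of $p$. Since $\|A\|\le1$, Leibniz's rule bounds the $C^s$ norm of $F$ by $CN^c$.

Write $p(z)=c_0\prod_i(z-\theta_i)$, so that $|p|\le|c_0|\prod_i(1+|\theta_i|)$. Call a root small if $|\theta_i|\le1/(2\kappa)$, and large otherwise. For a small root, $\|(A-\theta_i)^{-1}\|\le2\kappa$. The polynomial $r(z)=\prod_{\rm large}(1-z/\theta_i)$ is real and $r(0)=1$. Therefore

$$|p|\,\rho_N\le|p|\,\|r(A)b\|\le\prod_{\rm small}2\kappa(1+|\theta_i|)\prod_{\rm large}\big(1+|\theta_i|^{-1}\big)\,\|p(A)b\|\le(2\kappa+1)^N\|p(A)b\|.$$

Thus $\sigma\ge(2\kappa+1)^{-N}\rho_N$, and the estimate follows from Lemma 2 as before. For $C^\infty$ data, apply the Borel–Cantelli lemma and let $\gamma\to0$. ◇

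## 3 A Randomized Master Algorithm Model

We will see in Section 4 that the exceptional controls can be local minimizers of $f_{h,N}$, so a descent method should not be expected to avoid them unaided. Because (14) is uniform in the mesh, a small random displacement is enough.

**Assumption 2.** The function $f$ is bounded below on the Hilbert space $V$, and its gradient has Lipschitz constant $L_f$. The subspaces $V_h\subset V$, $h=1,\frac12,\frac14,\dots$, are increasing, and their dimensions are bounded by a polynomial in $1/h$. There are $\kappa>1$, $s>s_*(\kappa)$ and $\ell>0$ such that the following hold on every bounded set, uniformly in $h$:

(i) $\|\operatorname{grad}f_h(v)-\operatorname{grad}f(v)\|\le Ch^\ell$ for $v\in V_h$;

(ii) the derivative of $J_h$ is bounded and Lipschitz continuous;

(iii) the restrictions of the discrete data $A_h,b_h$ to segments of unit length in $V_h$ satisfy Assumption 1. ◇

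**Master Algorithm Model:** Solves $(\mathbf P)$.

**Data.** $v^1\in V_1$.

**Step 0.** Set $i=1$.

**Step 1.** Let $h$ be the largest mesh size with $h^\ell\le1/i$. Set $n=\dim V_h$ and $N=\lceil\log^2(i+1)\rceil$.

**Step 2.** Draw $\xi\in V_h$ whose coordinates in an orthonormal basis are independent and uniform on $[0,1]$. Set $y^i=v^i+\xi/(i\sqrt n)$.

**Step 3.** Differentiate $N$ steps of CG at $y^i$, and set

$$v^{i+1}=v^i-L_f^{-1}\operatorname{grad}f_{h,N}(y^i).$$

**Step 4.** Increase $i$ by one and return to Step 1. ◇

**Theorem 3.** *Under Assumption 2, with probability one, either $\{v^i\}$ is unbounded or $\operatorname{grad}f(v^i)\to0$.*

*Proof.* Fix an integer $B$ and put $\vartheta=(1-s_*/s)/4$. Condition on the past, and suppose $\|v^i\|\le B$. On each coordinate line apply (14) with $\varepsilon=2\vartheta$ and $\Lambda=q^{-\vartheta N}$, and use (2).

By Fubini's theorem, the probability that some partial derivative of $u_{h,N}-u_h$ at $y^i$ exceeds $Cq^{\vartheta N}$ in norm is at most $Ci\,n^{3/2}N^cq^{\vartheta N}$. These bounds are summable in $i$, because $n$ grows polynomially and $q^{\vartheta N}$ decays faster than every power of $i$.

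By the Borel–Cantelli lemma, almost surely on the event $\sup_i\|v^i\|\le B$, the error in the Jacobian is eventually at most $C\sqrt n\,q^{\vartheta N}$. Assumption 2 and $\|y^i-v^i\|\le1/i$ then give

$$e^i:=\operatorname{grad}f_{h,N}(y^i)-\operatorname{grad}f(v^i)=O(1/i).$$

Lipschitz continuity of the gradient implies

$$2L_f\big(f(v^{i+1})-f(v^i)\big)\le-\|\operatorname{grad}f(v^i)\|^2+\|e^i\|^2.$$

Hence $\sum_i\|\operatorname{grad}f(v^i)\|^2<\infty$. Taking the union over $B$ completes the proof. ◇

## 4 Two Boundary Value Control Problems

Consider the state equation

$$u(0)=0,\qquad\int_0^2a\,u_x\phi_x\,dx=\int_0^2b(v)\,\phi_x\,dx\quad\forall\phi\in H^1(0,2),\ \phi(0)=0,\tag{17}$$

where $1\le a(x)\le\kappa$. We solve it by CG, preconditioned by the same operator with $a\equiv1$. If we identify $u$ with $u_x$, this is CG in $H=L^2(0,2)$, where $A$ is multiplication by $a$. With piecewise linear finite elements, $a$ and $b$ are replaced by their cell averages.

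We will observe the boundary value of the state. With $\chi=A^{-1/2}\mathbf 1$, its error is

$$u(2)-u_N(2)=\langle\chi,R_N\rangle,\qquad\|\chi\|\le\sqrt2.\tag{18}$$

Here $A$ does not depend on $v$, and the following form of the Jacobian studied in [5] is available.

**Lemma 4.** *Let $A$ be independent of $v$, and suppose $\rho_N(v)>0$. Write $R_N=r(A)d$ with $r\in\mathcal P_N$, $r(0)=1$, and let $\Pi$ be the orthogonal projection onto $\{p(A)d:p\in\mathcal P_N^0\}$. Then*

$$R_N'=(I-2\Pi)\,r(A)d'.\tag{19}$$

*Moreover, if $\mu$ is the spectral measure of $d$, then $r$ is the $N$-th orthogonal polynomial for $t\,d\mu(t)$, up to normalization. In particular, it has $N$ zeros, all in the convex hull of the support of $\mu$.*

*Proof.* Since $dr/dv\in\mathcal P_N^0$, we have $(I-\Pi)R_N'=(I-\Pi)r(A)d'$. For $p\in\mathcal P_N^0$ we have $\langle R_N,p(A)d\rangle=0$, which is the stated orthogonality. Differentiating this relation and using self-adjointness gives

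$$\langle R_N',p(A)d\rangle=-\langle r(A)d',p(A)d\rangle.$$

Thus $\Pi R_N'=-\Pi r(A)d'$, and (19) follows. ◇

### 4.1 Failure of Consistency for Affine Data

Let $\kappa>2$ and fix $1<K<\kappa/2$. Take

$$a=1+(K-1)x,\quad b=1+v\quad\text{on }(0,1);\qquad a=\kappa,\quad b=v\quad\text{on }(1,2).$$

This describes a unit load at $x=1$ and a Neumann control $v$ at $x=2$. The cost is $f(v)=u(2)^2$. Since

$$u(2)=(1+v)\int_0^1\frac{dx}{a}+\frac v\kappa,$$

the cost is a strictly convex quadratic and $f'(0)>0$. We use uniform meshes with $1/h$ an integer.

**Theorem 4.** *There are $N_0$ and $C$ such that, for every even $N\ge N_0$ and every $h<1/N$, the function $f_{h,N}$ has a local minimizer in $(0,Cq^N)$. As $N\to\infty$, these minimizers converge to the non-stationary control $0$, although $f_{h,N}\to f$ uniformly on bounded sets.*

*Proof.* Let $y_h(v)$ and $y_{h,N}(v)$ be the values of $u_h$ and $u_{h,N}$ at $x=2$. Uniform convergence follows from (2), (18) and the convergence of the cell averages of $a$. On $[0,1]$, the function $y_h$ is affine, with values at least $1/\kappa$ and slope in $[1/\kappa,2]$, and $|y_{h,N}-y_h|\le C_1q^N$.

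The discrete coefficient takes $1/h>N$ distinct values on $(0,1)$. Hence $\rho_N>0$ for $v>-1$, and $y_{h,N}$ is smooth there.

Let $e$ be the indicator function of $(1,2)$. At $v=0$, the vector $d$ is supported in $(0,1)$ and $d'=d+\kappa^{-1/2}e$. Both $R_N$ and $e$ are annihilated by $\Pi$, so (19) gives $R_N'=R_N+\kappa^{-1/2}r(\kappa)e$. By (18),

$$y_{h,N}'(0)=y_h'(0)-r(\kappa)/\kappa+O(q^N).$$

All zeros of $r$ lie in $[1,K]$, so for even $N$ we have $r(\kappa)\ge(\kappa/K-1)^N\to\infty$. Thus $y_{h,N}'(0)<0$ for large even $N$.

On the other hand, $y_{h,N}(3\kappa C_1q^N)>y_{h,N}(0)$. The minimum of $y_{h,N}$ on $[0,3\kappa C_1q^N]$ is therefore attained in the interior. Since $y_{h,N}>0$ there for large $N$, this point is a local minimizer of $f_{h,N}=y_{h,N}^2$. ◇

### 4.2 Optimality of the Threshold

In the preceding example, the damage is done by one eigenvalue that is absent from the right-hand side but present in its derivative. We now use infinitely many eigenvalues, each with a tiny, rapidly oscillating load.

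**Theorem 5.** *Let $\kappa>2$ and $s>1$. There are a coefficient $1\le a\le\kappa$, a load $b\in C^s([0,1];L^2(0,2))$ and integers $N_j\to\infty$ such that, for the equation (17) and the costs $f(v)=v+u(2)$ and $f_N(v)=v+u_N(2)$, the following hold.*

*(a) We have $f'\ge1/2$ on $[0,1]$ and, for almost every $v$,*

$$\lim_{j\to\infty}\frac{\log\delta_{N_j}(v)}{\log\rho_{N_j}(v)}=\lim_{j\to\infty}\frac{\log|f_{N_j}'(v)-f'(v)|}{\log\rho_{N_j}(v)}=1-\frac{s_*(\kappa)}s.$$

*(b) If $s<s_*(\kappa)$, then $|f_{N_j}'(v)|$ grows exponentially in $N_j$ for almost every $v$. Moreover, there is a $c>0$ such that, for large $j$, every subinterval of $[0,1]$ of length $e^{-cN_j}$ contains a local minimizer of $f_{N_j}$.*

*Proof.* Let $K$ attain the supremum in (8), and write $g=g_K$, so that $g(\kappa)=s_*g(0)$. Choose $K<\lambda_1<\lambda_2<\cdots$ tending to $\kappa$, with

$$g(\kappa)-g(\lambda_1)<g(\kappa)/s.\tag{20}$$

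*Step 1: The data.* Partition $(1,2)$ into intervals $I_j$ of length $2^{-j}$, $j\ge1$. Set

$$a(x)=\tfrac12(K+1)+\tfrac12(K-1)\cos\pi x\ \text{ on }(0,1),\qquad a=\lambda_j\ \text{ on }I_j.$$

Let $e_0,e_1,\dots$ be the indicator functions of $(0,1),I_1,\dots$, normalized in $L^2$. Define $b=A^{1/2}d$, where

$$d(v)=e_0+\sum_{j\ge1}\psi_j(v)e_j,\qquad\psi_j(v)=w_j(2+\sin\tau_jv),$$

$$w_j=e^{-N_jg(\kappa)},\qquad\tau_j=w_j^{-1/s}/N_j.$$

The integers $N_j$ will be chosen inductively, large enough that $\tau_j\ge1$. Then $\|\psi_j\|_{C^s}\le3N_j^{-s}$, and we require these bounds to sum to at most $1/4$. Thus $b$ is $C^s$ and $f'=1+\langle\chi,d'\rangle\ge1/2$.

The spectral measure of $e_0$ is the arcsine measure on $[1,K]$, so CG never terminates. The Chebyshev polynomials $T_n$ of this interval satisfy $|T_n(z)|=\cosh(ng(z))$ for real $z\notin[1,K]$. Expanding in them gives

$$|p(z)|\le\sqrt{2N+1}\,e^{Ng(z)}\|p(A)e_0\|\qquad\forall p\in\mathcal P_N.\tag{21}$$

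*Step 2: The first $j-1$ loads.* Suppose that $N_1,\dots,N_{j-1}$ have been fixed. Write $N=N_j$, $\lambda=\lambda_j$ and $\psi=\psi_j$. The positive constants $c_j,C_j$ below are independent of $N$ and $v$.

Let $d_\circ=e_0+\sum_{i<j}\psi_ie_i$, with spectral measure $\mu_\circ$, and put $\|p\|_\circ=\|p(A)d_\circ\|$. Let $r_\circ$ and $\rho_\circ$ be the corresponding CG polynomial and error at step $N$. The polynomial

$$Q(t)=T_{N-j+1}(t)\prod_{i<j}(t-\lambda_i)$$

satisfies $\|Q\|_\circ\le C_j$ and $|Q(z)|\ge c_je^{Ng(z)}$ for $z=0$ and $z=\lambda$. Comparison with $Q/Q(0)$, together with (21) at $z=0$, gives

$$(2N+1)^{-1/2}e^{-Ng(0)}\le\rho_\circ\le C_je^{-Ng(0)}.\tag{22}$$

The polynomial $\big(Q(\lambda)r_\circ(t)-r_\circ(\lambda)Q(t)\big)/(\lambda-t)$ has degree less than $N$. By the orthogonality in Lemma 4,

$$Q(\lambda)\int\frac{t\,r_\circ(t)^2}{\lambda-t}\,d\mu_\circ=r_\circ(\lambda)\int\frac{t\,r_\circ(t)Q(t)}{\lambda-t}\,d\mu_\circ.$$

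On the support of $\mu_\circ$, the factor $t/(\lambda-t)$ lies between $1/\kappa$ and $C_j$. Also, all $N$ zeros of $r_\circ$ lie in $[1,\lambda)$. The Cauchy–Schwarz inequality therefore gives

$$(-1)^Nr_\circ(\lambda)\ge c_je^{Ng(\lambda)}\rho_\circ.\tag{23}$$

*Step 3: Adding the $j$-th load.* Let $r,\rho,R,\Pi$ refer to the vector $d_\circ+\psi e_j$ at step $N$. By (21), every $p\in\mathcal P_N$ satisfies

$$|\psi\,p(\lambda)|\le\epsilon_N\|p\|_\circ,\qquad\epsilon_N:=3\sqrt{2N+1}\,e^{-N(g(\kappa)-g(\lambda))}.$$

The number $\epsilon_N$ is exponentially small in $N$. The inequality shows that $\|\Pi e_j\|\le\epsilon_N$. By the optimality of $r_\circ$ and of $r$, it also gives

$$\|r-r_\circ\|_\circ^2=\|r\|_\circ^2-\rho_\circ^2\le\rho^2-\rho_\circ^2\le\psi^2r_\circ(\lambda)^2\le\epsilon_N^2\rho_\circ^2.$$

Apply (21) to $r-r_\circ$ and use (23). For large $N$ we obtain

$$\rho_\circ\le\rho\le2\rho_\circ,\qquad(-1)^Nr(\lambda)\ge c_je^{Ng(\lambda)}\rho.\tag{24}$$

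Next we use (19). Since $|\psi_i'|\le\tau_i\psi_i$, the earlier loads contribute

$$\Big\|\sum_{i<j}\psi_i'\,r(\lambda_i)e_i\Big\|\le C_j\rho.$$

As $I-2\Pi$ is an isometry, it follows that

$$\big|\langle\chi,R'\rangle-\psi'\,r(\lambda)\,\langle\chi,(I-2\Pi)e_j\rangle\big|\le C_j\rho.\tag{25}$$

The last inner product tends, uniformly in $v$, to $\langle\chi,e_j\rangle=(2^j\lambda_j)^{-1/2}>0$ as $N\to\infty$. At points where $|\cos\tau_jv|\ge j^{-2}$, (24) gives

$$|\psi'\,r(\lambda)|\ge\frac{c_j}{N}\exp\Big\{N\Big(\frac{g(\kappa)}s-g(\kappa)+g(\lambda)\Big)\Big\}\,\rho.$$

By (20), this dominates the right side of (25) for large $N$.

Put $\eta_j=g(\kappa)-g(\lambda_j)+1/j$, so that $\eta_j\to0$. In view of (22), we can choose $N=N_j$ so large that

$$|\log\rho+Ng(0)|<N/j\quad\text{on }[0,1],\tag{26}$$

and, wherever $|\cos\tau_jv|\ge j^{-2}$,

$$(-1)^N\operatorname{sgn}(\cos\tau_jv)\,\langle\chi,R'\rangle>\exp\Big\{N\Big(\frac{g(\kappa)}s-g(0)-\eta_j\Big)\Big\}.\tag{27}$$

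*Step 4: The remaining loads.* For fixed $N_j$, the vector $R_{N_j}$ is a smooth function of $d$ near the compact curve $d_\circ+\psi e_j$, because the Krylov vectors are independent there. The inequalities (26) and (27) are strict and hold on compact sets of controls. They therefore persist if $\sum_{i>j}\psi_ie_i$ is small enough in $C^1$. We ensure this by taking all later $N_i$ sufficiently large; each $N_i$ is subject to only finitely many conditions. Thus (26) and (27) hold for the full load, for every $j$.

*Step 5: Conclusion.* The set where $|\cos\tau_jv|<j^{-2}$ has measure $O(j^{-2})$. By the Borel–Cantelli lemma, almost every $v$ satisfies (27) for all large $j$. From (18), (26) and $g(\kappa)=s_*g(0)$ we get

$$\sqrt2\,\delta_{N_j}\ge|f_{N_j}'-f'|\ge\rho_{N_j}^{\,1-s_*/s+o(1)}.$$

Theorem 1 supplies the matching upper bound. This proves (a), and the first assertion of (b).

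If $s<s_*$, the right side of (27) tends to infinity, while $f'$ is bounded. For large $j$, the derivative $f_{N_j}'$ therefore alternates in sign at consecutive multiples of $\pi/\tau_j$. Every subinterval of length $4\pi/\tau_j$ then contains a local minimizer. Since $\tau_j$ grows exponentially in $N_j$, this proves (b). ◇

**Remark 2.** The example survives discretization. For fixed $N$, the value $u_N(2)$ is a rational function, with nonvanishing denominator, of finitely many moments $\langle A^kb,b\rangle$ and $\langle A^kb,\mathbf 1\rangle$. The finite element moments converge to these in $C^1[0,1]$, because cell averaging converges strongly in $L^2$. Hence $f_{h,N}\to f_N$ in $C^1[0,1]$, and part (b) holds for $f_{h_j,N_j}$ whenever $h_j\to0$ fast enough. ◇

## 5 Conclusion

For a conjugate gradient solver, the customary preference for the exact gradient of the discrete problem needs qualification. When $\kappa>2$, the doubly discretized problems can fail to be consistent approximations, even for a strictly convex quadratic cost. This gives a reason other than storage for the choice of approximate gradients made in [9].

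The exact gradient does converge almost everywhere when the data have more than $s_*(\kappa)$ derivatives, and it can then be used with a small random displacement of the control. With fewer derivatives it can diverge almost everywhere. We have not settled the borderline case $s=s_*(\kappa)$, the sharp threshold for GMRES, or the effects of restarts and rounding errors.
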